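\documentclass{article}
\usepackage{natbib,booktabs,tikz,amsmath,amsthm,amssymb,times}
\usepackage[margin=2.6cm]{geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}

\def\bbR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cX{\mathcal{X}}
\def\cF{\mathcal{F}}
\def\cU{\mathcal{U}}
\def\cC{\mathcal{C}}
\def\PP{\mathcal{P}}
\def\CCV{\mathrm{CCV}_{[1:T]}}
\def\clip{\operatorname{clip}}

\title{OGD+Projection Has $\Theta(T^{1/5})$ Cumulative Constraint Violation\\ under I.I.D.\ Linear Costs in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained online convex optimization is studied in two dimensions, with adversarial constraints and random costs. For arbitrary costs, the OGD+Projection algorithm has $O(\sqrt T)$ regret and $O(T^{1/3})$ cumulative constraint violation (CCV), and its CCV was conjectured to be $O(1)$ \citep{BMVa}. The known $\Omega(T^{1/4})$ counterexample \citep{BMVb} uses the costs to steer the learner along a prescribed route. We determine how far the CCV bound can be improved when such steering is impossible. For i.i.d.\ linear costs, the worst-case expected CCV of the algorithm is $\Theta(T^{1/5})$, and the lower bound needs only two cost functions and a fair coin. If the cost distribution has non-degeneracy at least $\kappa$, the worst case is $\min\{T^{1/5},\kappa^{-1/3}T^{1/6}\}$ up to a factor $O(\log^2T)$. Thus the conjecture fails polynomially even for i.i.d.\ linear costs, but these costs are polynomially easier than adversarial ones.
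\end{abstract}

\section{Introduction}

Constrained online convex optimization (COCO) is played over $T$ rounds on a convex set $\cX\subset\bbR^d$. In round $t$ the learner picks $x_t\in\cX$, and then sees a convex cost $f_t$ and a convex constraint $g_t(x)\le0$. The actions that satisfy the first $t$ constraints form the nested convex sets
\[
S_0=\cX,\qquad S_t=\{x\in S_{t-1}:g_t(x)\le0\}.
\]
The learner is judged by its static regret and its cumulative constraint violation (CCV),
\[
\mathrm{Regret}_{[1:T]}=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S_T}\sum_{t=1}^Tf_t(x),
\qquad
\CCV=\sum_{t=1}^T(g_t(x_t))^+ .
\]
This paper is about the OGD+Projection algorithm, which takes an online gradient descent (OGD) step and then projects onto $S_t$.

\subsection{Prior Work}

\textbf{(A) Upper bounds:} \citet{SV24} obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ CCV. \citet{VS25} introduced OGD+Projection and proved $O(\sqrt T)$ regret together with an instance-dependent CCV bound. In every fixed dimension its CCV is $O(\sqrt T)$ \citep{SS26}. \citet{SC26} reached the same rates, with a better dependence on $d$, by convex body chasing. For $d=2$, \citet{BMVa} showed that a violation reduces either the perimeter or the area of $S_t$ appreciably. They deduced a CCV of $O(T^{1/3})$ and conjectured $O(1)$.

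\textbf{(B) Lower bounds:} \citet{BMVb} then proved a lower bound of $\Omega(T^{(d-1)/(2d)})$ for the algorithm, which is $\Omega(T^{1/4})$ in the plane. (They project once per round, which makes no difference on their instance.) Their constraints remove small caps from concentric spheres, and their linear costs are chosen round by round to carry the learner from one cap to the next.

\textbf{(C) Stochastic inputs:} \citet{YNW17} studied adversarial costs with i.i.d.\ constraints. We study the opposite combination, for which we know of no earlier polynomial lower bound in the plane, and no upper bound below $T^{1/3}$ for this algorithm. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Reference & Costs & Worst-case CCV\\
\midrule
\citet{SS26} & adversarial convex & $O(\sqrt T)$\\
\citet{BMVa} & adversarial convex & $O(T^{1/3})$\\
\citet{BMVb} & adversarial linear & $\Omega(T^{1/4})$\\
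\textbf{This paper} & i.i.d.\ linear & $\Theta(T^{1/5})$\\
\textbf{This paper} & i.i.d.\ linear, constant non-degeneracy & $\tilde\Theta(T^{1/6})$\\
\textbf{This paper} & one fixed convex cost & $\Omega(T^{1/6})$\\
\bottomrule
\end{tabular}
\caption{CCV of OGD+Projection for $d=2$, in expectation when the costs are random. The regret is $O(\sqrt T)$ in every row.}
\label{tab}
\end{table}

\subsection{Main open question and Our Contribution}

The $O(T^{1/3})$ proof uses nothing about the costs, while the $\Omega(T^{1/4})$ example needs full control of them. This leaves open whether the $O(1)$ conjecture holds when the costs are sampled from one distribution, so that the algorithm is projected stochastic gradient descent. If it does not, what is the true rate?

We show that for i.i.d.\ linear costs the rate is exactly $T^{1/5}$. We also find, up to logarithmic factors, how the rate depends on the degeneracy of the cost distribution (Theorem~\ref{thm:main}).

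For the lower bound, the mean cost presses the learner against the bottom of $S_t$, and the noise makes it walk at random along the bottom. The adversary keeps cutting off the chord between the learner's two possible next positions. For the upper bound, we localize the area and perimeter argument of \citet{BMVa}. Violations close to a corner of $S_t$ can use only a small part of the area. Violations far from every corner are few, because there the noise drives the learner away from the boundary.

\section{COCO Problem with I.I.D.\ Linear Costs}

\begin{assumption}[Convexity and Lipschitzness]\label{a:1}
The set $\cX\subset\bbR^2$ is compact and convex with diameter $D$. Each $g_t$ is convex and $G$-Lipschitz.
\end{assumption}

\begin{assumption}[Feasibility]\label{a:2}
$S_T\ne\varnothing$ almost surely.
\end{assumption}

\begin{assumption}[I.i.d.\ linear costs]\label{a:3}
$f_t(x)=-\xi_t\cdot x$, where the $\xi_t$ have a common law $P$ and $\|\xi_t\|\le G$. There is a filtration $(\cF_t)$ such that $x_1$, $g_1,\dots,g_t$ and $\xi_1,\dots,\xi_{t-1}$ are $\cF_t$-measurable, and $\xi_t$ is independent of $\cF_t$.
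\end{assumption}

So the adversary may choose $g_t$ after seeing $x_t$ and the whole past, but it has no influence on the costs.

\begin{definition}
The non-degeneracy of $P$ is $\kappa(P)=\min_{\|n\|=1}\E|n\cdot\xi|\big/\E\|\xi\|$, where $\xi\sim P$ and $0/0=0$. It vanishes exactly when $P$ is supported on a line through the origin.
\end{definition}

Let $\PP_S$ be the Euclidean projection onto $S$, and let $h_t=\|x_t-\PP_{S_t}(x_t)\|$. Lipschitzness gives
\begin{equation}\label{eq:ccv}
\CCV\le G\sum_{t=1}^Th_t .
\end{equation}
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.

\section{The OGD+Projection Algorithm and its CCV}

\begin{algorithm}[H]
\caption{OGD+Projection \citep[Algorithm 2]{VS25}}\label{alg}
\begin{algorithmic}[1]
\State Take any $x_1\in\cX$, and let $\eta_t=D/(G\sqrt t)$.
\For{$t=1,\dots,T$}
\State Play $x_t$, then observe $f_t$ and $g_t$.
\State $y_{t+1}=\PP_{S_{t-1}}(x_t-\eta_t\nabla f_t(x_t))$ and $x_{t+1}=\PP_{S_t}(y_{t+1})$.
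\EndFor
\end{algorithmic}
\end{algorithm}

The regret of Algorithm~\ref{alg} is $O(\sqrt T)$ on every input \citep[Lemma 7]{VS25}. Our main result describes its CCV.

\begin{theorem}\label{thm:main}
Let $T$ exceed a sufficiently large absolute constant.
\begin{enumerate}
\item[(a)] Let $\cX$ be a disc, let $T^{-1/10}\le\mu\le1$, and let $P$ be uniform on the two vectors $\frac G2(\pm1,-\mu)$. Then $\mu/2\le\kappa(P)\le\mu$, and for every $x_1$ there are constraints satisfying Assumptions~\ref{a:1}--\ref{a:3} on which Algorithm~\ref{alg} has
\[
\E[\CCV]\gtrsim GD\,\mu^{-1/3}T^{1/6}.
\]
\item[(b)] On every instance satisfying Assumptions~\ref{a:1}--\ref{a:3}, Algorithm~\ref{alg} has
\[
\E[\CCV]\lesssim GD\,\min\bigl\{T^{1/5},\ \kappa(P)^{-1/3}T^{1/6}\log^2T\bigr\}.
\]
\end{enumerate}
In particular, taking $\mu=T^{-1/10}$, the worst-case expected CCV is $\Theta(GD\,T^{1/5})$.
\end{theorem}

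The constraints in (a) react to the learner's position. If the cost may be piecewise linear, then neither this adaptivity nor randomness is needed for the exponent $1/6$. The following is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:fixed}
Let $\cX$ be a disc. For all large $T$ and every $x_1$, there are a convex $G$-Lipschitz function $f$ and deterministic constraints satisfying Assumptions~\ref{a:1} and~\ref{a:2} such that Algorithm~\ref{alg} with $f_t\equiv f$ has $\CCV\gtrsim GD\,T^{1/6}$.
\end{proposition}

By rescaling, we take $G=D=1$ from now on.

\subsection{Lower Bounding $\CCV$}\label{sec:lower}

For the law in (a), $\E|n\cdot\xi|=\frac12\max\{|n_1|,\mu|n_2|\}$. Hence $\kappa(P)=\mu/(1+\mu^2)\in[\mu/2,\mu]$.

Write points as $(r,s)$, with $x_t=(r_t,s_t)$. Translate $\cX$ so that it contains $[-\frac14,\frac14]\times[0,\frac12]$. The construction, shown in Fig.~\ref{fig}, uses the following quantities.

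\begin{enumerate}
\item Let $a_t=\eta_t/2$ and $a=a_T$. The gradient step is $a_t(\varepsilon_t,-\mu)$ for a fair sign $\varepsilon_t$. We have $a_t\ge a$ for $t\le T$, and $a_t\le\sqrt2\,a$ for $t>T/2$.

\item Let
\[
R=\mu^{-1/3}T^{1/6},\qquad W=aR,\qquad \Phi=\frac1{64\mu R}.
\]
Since $T^{1/6}\le R\le T^{1/5}$, we have $a\le W\le1/16$. Since $\mu^2R\ge1$, we have $\Phi\le\mu$.

\item The adversary maintains convex functions $0\le\phi_0\le\phi_1\le\cdots$, called \emph{floors}, and plays
\begin{equation}\label{eq:g}
g_t(r,s)=\max\bigl\{\tfrac12(\phi_t(r)-s),\ |r|-2W,\ s-\tfrac12\bigr\}.
\end{equation}
Thus $S_t=\{|r|\le2W,\ \phi_t(r)\le s\le\frac12\}$ for $t\ge1$. Initially $\phi_0(r)=\Phi|r|$ and $c_0=0$.

\item Round $t$ is \emph{active} if $t>T/2$ and $\sum_{\tau<t}\gamma_\tau<R/32$. In an active round, let $\psi_t$ be $\phi_{t-1}$ with its graph over $[r_t-a_t,r_t+a_t]$ replaced by the chord, and set
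\[
\gamma_t=\psi_t(r_t)-\phi_{t-1}(r_t),\quad
c_t=\max\{\psi_t(W),\psi_t(-W)\}-\Phi W,\quad
\phi_t(r)=\max\{\psi_t(r),c_t+\Phi|r|\}.
\]
In any other round, $\gamma_t=0$, $c_t=c_{t-1}$ and $\phi_t=\phi_{t-1}$.
\end{enumerate}

By induction, $c_t\ge c_{t-1}$, the floor $\phi_t$ is convex and $\Phi$-Lipschitz, and $\phi_t(r)\ge c_t+\Phi|r|$ with equality for $|r|\ge W$. In particular, $g_t$ is convex, $1$-Lipschitz and $\cF_t$-measurable.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\filldraw[fill=blue!12,thick] (-4,2.4)--(-4,1.8)--(-2,0.8)--(-1,0.4)--(0.6,0.2)--(2,0.8)--(4,1.8)--(4,2.4)--cycle;
\draw[dotted,thick] (-2,0.8)--(0,-0.2)--(2,0.8);
\draw[red,thick] (-0.4,0.325)--(1.6,0.629);
\fill (0.6,0.2) circle (1.6pt);
\node at (1.0,-0.05) {$x_t$};
\node at (0,1.6) {$S_{t-1}$};
\draw[->] (-4.4,-0.5)--(4.5,-0.5) node[right] {$r$};
\draw (-4,-0.45)--(-4,-0.55) node[below] {$-2W$};
\draw (-2,-0.45)--(-2,-0.55) node[below] {$-W$};
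\draw (2,-0.45)--(2,-0.55) node[below] {$W$};
\draw (4,-0.45)--(4,-0.55) node[below] {$2W$};
\end{tikzpicture}
\caption{The floor $\phi_{t-1}$, the chord over $[r_t-a_t,r_t+a_t]$ (red), and the cone $c_{t-1}+\Phi|r|$ (dotted). Raising the cone restores the curvature that the chords push outwards.}
\label{fig}
\end{figure}

\begin{rem}
The window is about $R$ steps wide, so a typical chord has depth about $\Phi a/R$, and $T$ chords are worth about $\Phi\sqrt T/R$. The floor rises by only a $1/R$ fraction of this, so there is room for a violation of order $R$. The learner drifts downhill by about $\mu\Phi a$ per round, and it explores the whole window if this is at most $a/R$. Balancing gives $R^3\approx\sqrt T/\mu$. The learner stays on the floor if $\Phi\le\mu$, and this is what limits $\mu$ to $T^{-1/10}$.
\end{rem}

\begin{lemma}[Slow rise]\label{lem:rise}
For all $t$, $c_t\le1/4$. Hence $\phi_t<1/2$ on $[-2W,2W]$, and $S_T\neq\varnothing$.
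\end{lemma}

\begin{proof}
Let $B_t=\int_{-W}^W(\phi_t(r)-c_t-\Phi|r|)\,dr\ge0$, so that $B_0=0$. Consider an active round. The function $\psi_t-\phi_{t-1}$ is concave on $[r_t-a_t,r_t+a_t]$ and zero elsewhere, so its integral is at most $2a_t\gamma_t$.

The function $E(r)=\psi_t(r)-c_{t-1}-\Phi|r|$ is nonnegative, and nonincreasing in $|r|$ on each half-line. Put $\Delta=c_t-c_{t-1}=\max\{E(W),E(-W)\}$. Then $E\ge\Delta$ on $[0,W]$ or on $[-W,0]$. Therefore
\[
B_t=\int_{-W}^W(E-\Delta)^+\le\int_{-W}^WE-W\Delta\le B_{t-1}+4a\gamma_t-W\Delta .
\]
Summing gives $Wc_t\le4a\sum_\tau\gamma_\tau$. Each $\gamma_\tau$ is at most $\Phi a_\tau\le R/32$, so $\sum_\tau\gamma_\tau\le R/16$ and $c_t\le1/4$. On $[-2W,2W]$ we have $\phi_t\le c_t+2\Phi W\le3/8$.
\end{proof}

Let $\clip$ be the projection of $\bbR$ onto $[-2W,2W]$. Suppose that $s\le\frac12$, and let $(r',s')$ be the projection of $(r,s)$ onto $S_t$, where $t\ge1$. The vector $(r-r',s-s')$ is a nonnegative combination of outer normals of the constraints that are tight at $(r',s')$. The top edge does not contribute, since it does not meet the floor and $s\le\frac12$. So there are $\alpha\ge0$ and $\vartheta\in\partial\phi_t(r')$ with
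\begin{equation}\label{eq:proj}
s'=s+\alpha,\qquad r'=\clip(r-\alpha\vartheta),\qquad\text{and}\quad s'=\phi_t(r')\ \text{ if }\alpha>0 .
\end{equation}

\begin{lemma}[Contact with the floor]\label{lem:floor}
For $t>T/2$ we have $s_t=\phi_{t-1}(r_t)$. Consequently $\CCV\ge\frac12\sum_t\gamma_t$.
\end{lemma}

\begin{proof}
Suppose that $t\ge2$ and $s_t=\phi_{t-1}(r_t)$. If the first projection has $\alpha>0$, then $y_{t+1}$ is on the floor $\phi_{t-1}$. If it has $\alpha=0$, then $|r'-r_t|\le a_t$, so $\phi_{t-1}(r')\ge s_t-\Phi a_t\ge s_t-\mu a_t=s'$, and again $y_{t+1}$ is on that floor. As $\phi_t\ge\phi_{t-1}$, \eqref{eq:proj} shows that $x_{t+1}$ is on the floor $\phi_t$.

So contact persists once it is made. From round $2$ until it is made, the height falls by at least $\mu a$ per round. Since $(T/2-2)\mu a>1/2$, contact is made within the first half. Finally, $g_t(x_t)\ge\frac12(\phi_t-\phi_{t-1})(r_t)\ge\gamma_t/2$.
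\end{proof}

It remains to show that the chords are deep on average, although the walk keeps returning to places that have just been flattened.

\begin{lemma}[Depth of the chords]\label{lem:depth}
$\E\sum_t\gamma_t\ge R/8192-2$.
\end{lemma}

\begin{proof}
Let $\chi(r)=\Phi r^2/(4W)$ for $|r|\le2W$, and $\chi(r)=\Phi(|r|-W)$ otherwise. This function is convex and differentiable. Put
\[
\Omega_t=\phi_t-c_t-\chi,\qquad Z_t=\Omega_{t-1}(r_t)-2\Phi^2s_t .
\]
The function $\Omega_t$ is $2\Phi$-Lipschitz and takes values in $[0,2\Phi W]$, so $|Z_t|\le1$ for $t\ge2$. It is constant on $|r|\ge2W$, so $\Omega_t\circ\clip=\Omega_t$.

Consider an active round. The values of $\alpha$ in its two projections add up to $s_{t+1}-s_t+\mu a_t$. Applying \eqref{eq:proj} twice, with $|\vartheta|\le\Phi$, gives
\begin{equation}\label{eq:omega}
\Omega_t(r_{t+1})\le\Omega_t(r_t+\varepsilon_ta_t)+2\Phi^2(s_{t+1}-s_t+\mu a_t).
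\end{equation}
Now $\phi_t-c_t\le\psi_t-c_{t-1}$, and $\psi_t$ is affine on $[r_t-a_t,r_t+a_t]$. Hence
\[
\E[\phi_t(r_t+\varepsilon_ta_t)-c_t\mid\cF_t]\le\phi_{t-1}(r_t)-c_{t-1}+\gamma_t .
\]
At least one of the points $r_t\pm a_t$ lies in $[-2W,2W]$, where $\chi$ is quadratic. Comparing $\chi$ with its tangent at $r_t$ gives
\[
\E[\chi(r_t+\varepsilon_ta_t)\mid\cF_t]\ge\chi(r_t)+\frac{\Phi a^2}{8W}=\chi(r_t)+8\Phi^2\mu a .
\]
Together with \eqref{eq:omega}, these yield $\E[Z_{t+1}-Z_t\mid\cF_t]\le\gamma_t-4\Phi^2\mu a$.

The active rounds are consecutive, and $\cF_t$ determines whether round $t$ is active. If $N$ is their number, summing gives $\E\sum_t\gamma_t\ge4\Phi^2\mu a\,\E N-2$. If $\sum_t\gamma_t\ge R/32$ with probability at least $1/2$, the lemma is immediate. Otherwise $N\ge T/2$ with probability at least $1/2$, and $4\Phi^2\mu a\,\E N\ge\Phi^2\mu aT=R/8192$.
\end{proof}

Lemmas~\ref{lem:rise}--\ref{lem:depth} prove Theorem~\ref{thm:main}(a).

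\subsection{Upper Bounding $\CCV$}\label{sec:upper}

Fix a block of rounds $\{t\le T:L^2\le t<2L^2\}$, where $L^2$ is a power of two. All sums in this subsection run over this block. In it, $1/(2L)\le\eta_t\le1/L$, so $\sum\eta_t\le L$ and $\sum\eta_t^2\le1$. We use the following notation.

\begin{enumerate}
\item Let $u_t=\eta_t\xi_t$ and $q=\E\|\xi\|\le1$. Write $m=\E\xi=\|m\|e$, where $e$ is a unit vector (arbitrary if $m=0$).
\item A round with $h_t>0$ is a \emph{cut}. For a cut, let $\pi_t=\PP_{S_t}(x_t)$ and $n_t=(x_t-\pi_t)/h_t$. Then $x_t\in S_{t-1}$ and
\[
S_t\subseteq H_t:=\{x:n_t\cdot(x-x_t)\le-h_t\}.
\]
\item The \emph{arc} $I$ with centre $\nu$ and radius $\Psi$ consists of the unit vectors within angle $\Psi$ of $\nu$. An \emph{$I$-cut} is a cut with $n_t\in I$, and $V(I)$ is the sum of $h_t$ over the $I$-cuts.
\item The support function of $S_t$ is $\sigma_t(n)=\max_{x\in S_t}n\cdot x$. For a unit vector $n$ it is nonincreasing in $t$, and its total decrease is at most $1$.
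\end{enumerate}

The first lemma is deterministic. It averages a support function over a short range of directions. This is a local form of the mean width and Steiner point arguments of \citet{MP91} and \citet{BKLLS}.

\begin{lemma}[Violation versus path length]\label{lem:path}
Let $\bar x_1,\dots,\bar x_k\in\cX$, let $\bar n_1,\dots,\bar n_k$ lie in an arc of radius $\Psi\le\pi$, and let $\bar h_i\in[0,1]$. Suppose that $\bar n_i\cdot(\bar x_j-\bar x_i)\le-\bar h_i$ whenever $i<j$. If $\sum_i\|\bar x_{i+1}-\bar x_i\|\le\ell$, then $\sum_i\bar h_i\lesssim1+\sqrt{\Psi\ell}$.
\end{lemma}

\begin{proof}
By splitting into at most seven subsequences, we may assume $\Psi\le1/2$. Choose coordinates in which $\bar x_k=0$ and the arc has centre $(0,-1)$. Write $\bar x_i=(r_i,s_i)$. Then $\bar n_i$ is a positive multiple of $(\theta_i,-1)$ with $|\theta_i|\le2\Psi$.

Let $\psi_i(\theta)=\max_{j\ge i}(\theta r_j-s_j)$. This function is convex, $1$-Lipschitz and nonincreasing in $i$. For $0<\alpha\le\Psi$, let $\tilde\psi_i(\theta)$ be its average over $[\theta-\alpha,\theta+\alpha]$, and put
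\[
\phi_i(r)=\max_{|\theta|\le2\Psi}(\theta r-\psi_i(\theta)),\qquad
\tilde\phi_i(r)=\max_{|\theta|\le2\Psi}(\theta r-\tilde\psi_i(\theta)),\qquad E_i=\phi_i-\tilde\phi_i .
\]
Since $0\le\tilde\psi_i-\psi_i\le\alpha$, we have $0\le E_i\le\alpha$.

We claim that $E_i$ is $\alpha$-Lipschitz. For almost every $r$, the two maximizers $\theta^*$ and $\tilde\theta$ are unique and equal $\phi_i'(r)$ and $\tilde\phi_i'(r)$. Suppose that $\tilde\theta>\theta^*+\alpha$. Then $\theta^*<2\Psi$, so the concave function $\theta r-\psi_i(\theta)$ is nonincreasing on $[\theta^*,\infty)$. Its moving average is then nonincreasing on $[\theta^*+\alpha,\infty)$, which contradicts the uniqueness of $\tilde\theta$. By symmetry $|\theta^*-\tilde\theta|\le\alpha$, and the claim follows.

For $i<k$, the hypothesis gives $\psi_{i+1}(\theta_i)\le\theta_ir_i-s_i-\bar h_i$, so $\phi_{i+1}(r_i)\ge s_i+\bar h_i$. Also $\phi_i(r_i)\le s_i$. Therefore
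\begin{align*}
\bar h_i&\le(\tilde\phi_{i+1}-\tilde\phi_i)(r_i)+(E_{i+1}-E_i)(r_i)\\
&\le\frac1{2\alpha}\int_{-3\Psi}^{3\Psi}(\psi_i-\psi_{i+1})+E_{i+1}(r_{i+1})-E_i(r_i)+\alpha|r_{i+1}-r_i| .
\end{align*}
The sum telescopes to $O(\Psi/\alpha+\alpha+\alpha\ell)$. Take $\alpha=\min\{\Psi,\sqrt{\Psi/\ell}\}$, and add $\bar h_k\le1$.
\end{proof}

A \emph{push} is a move from a point of $S_{t-1}$ to its projection on $S_t$. Suppose that a path of length $\ell$ contains one push in each round. Applying Lemma~\ref{lem:path} to the starting points of the nonzero pushes shows that their total length $\Pi$ satisfies
\begin{equation}\label{eq:push}
\Pi\lesssim1+\sqrt\ell .
\end{equation}
The path $x_t\to y_{t+1}\to x_{t+1}$ has $\ell\le\sum\|u_t\|+\Pi$, so $\ell\lesssim1+\sum\|u_t\|$. Lemma~\ref{lem:path} applied to the $I$-cuts, and Jensen's inequality, now give
\begin{equation}\label{eq:crude}
\E V(I)\lesssim1+\sqrt{\Psi qL}\qquad\text{for every arc $I$ of radius }\Psi .
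\end{equation}

This estimate does not use independence, so by \citet{BMVb} it cannot get below $T^{1/4}$. To use independence, we couple the learner to a noiseless companion that undergoes the same projections, as is standard for reflected diffusions \citep{Tanaka}.

\begin{definition}
For $w>0$, the \emph{$w$-companion} $z_t\in S_{t-1}$ starts the block at the learner's position. In round $t$ it makes three moves:
\begin{itemize}
\item a \emph{slide} to $z_t'=\PP_{S_{t-1}}(z_t+\eta_tm)$;
\item a push to $z_t''=\PP_{S_t}(z_t')$;
\item a \emph{reset} to $z_{t+1}=x_{t+1}$ if $\|z_t''-x_{t+1}\|>w$. Otherwise $z_{t+1}=z_t''$.
\end{itemize}
The slide is \emph{$\theta$-flat} if $z_t+\eta_tm-z_t'$ is nonzero and within angle $\theta$ of $e$.
\end{definition}

Thus $\|z_t-x_t\|\le w$ in every round, and each slide has length at most $1/L$.

\begin{lemma}[Length of the companion's path]\label{lem:comp}
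Let $\ell$ be the length of the companion's path, and let $\ell(\theta)$ be its length without the $\theta$-flat slides. For $0<\theta\le1$,
\[
\E\ell\lesssim q/w+\sqrt L,\qquad \E\ell(\theta)\lesssim q/w+1/\theta+L^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda_t$ be the length of the reset in round $t$, and let $\Lambda=\sum\Lambda_t$. Projections are nonexpansive and $\E\|\xi-m\|^2\le q$, so
\[
\E\bigl[\|x_{t+1}-z_{t+1}\|^2+w\Lambda_t\mid\cF_t\bigr]\le\E\bigl[\|x_{t+1}-z_t''\|^2\mid\cF_t\bigr]\le\|x_t-z_t\|^2+\eta_t^2q .
\]
Hence $\E\Lambda\le q/w$. The rest of the proof is deterministic. Take coordinates $(r,s)$ with $0\in\cX$ and $e=(0,-1)$, and let $\Pi$ be the total length of the pushes.

Let $\Delta=z_t'-z_t$ be a slide. Then $\rho=\eta_tm-\Delta$ is an outer normal of $S_{t-1}$ at $z_t'$, so $\rho\cdot\Delta\ge0$. This gives
\[
\eta_tm\cdot\Delta\ge\|\Delta\|^2,\qquad \eta_tm\cdot\rho\ge\|\rho\|^2 .
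\]
By the first inequality no slide goes up, so the slides have total vertical length at most $1+\Lambda+\Pi$. By the second, $\|\rho\|\le\eta_t$, and either $\rho=0$ or $\rho=\beta(\vartheta,-1)$ with $\beta>0$. In the latter case the slide has horizontal displacement $-\beta\vartheta$. In particular, the $\theta$-flat slides have total horizontal length at most $\theta L$.

For the other slides, let $\psi_t(\vartheta)=\max_{(r,s)\in S_{t-1}}(\vartheta r-s)$ and $b_t=(\psi_t(0)-\psi_t(-\theta))/\theta$. Then $|b_t|\le1$. The sequence $b_t$ has total variation $O(1/\theta)$, because $\psi_t(0)$ and $\psi_t(-\theta)$ are bounded and monotone in $t$. The abscissa of $z_t'$ is a subgradient of $\psi_t$ at $\vartheta$. By convexity, a rightward slide that is not flat ($\vartheta<-\theta$) ends at an abscissa at most $b_t$. A leftward slide ($\vartheta>0$) ends at an abscissa at least $b_t$.

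Consider $(b_t-r)^+\in[0,2]$, where $r$ is the companion's current abscissa. No slide increases this quantity. A rightward slide that is not flat decreases it by its horizontal length. These slides therefore have total horizontal length $O(\Lambda+\Pi+1/\theta)$, and by symmetry so do their leftward counterparts. We conclude that
\[
\ell(\theta)\lesssim\Lambda+\Pi+1/\theta,\qquad \ell\lesssim\Lambda+\Pi+1/\theta+\theta L .
\]
Taking $\theta=L^{-1/2}$ in the second bound and using \eqref{eq:push} gives $\ell\lesssim\Lambda+\sqrt L$. Then \eqref{eq:push} gives $\Pi\lesssim\Lambda+L^{1/4}$, which we substitute into the first bound.
\end{proof}

Let $\cU$ be any random set of $I$-cuts. The path through the points $x_t$, $t\in\cU$, has length at most $2w|\cU|+\ell$ for every $w>0$. Optimizing over $w$, its expected length is $O(\sqrt{q\E|\cU|}+\sqrt L)$. By Lemma~\ref{lem:path} and Jensen's inequality,
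\begin{equation}\label{eq:few}
\E\sum_{t\in\cU}h_t\lesssim L^{1/4}+\bigl(\Psi^2q\,\E|\cU|\bigr)^{1/4}.
\end{equation}

For the rest of the subsection, fix an arc $I$ with centre $\nu$ and radius $\Psi$, and a number $\kappa_I\in(0,1]$, such that
\begin{equation}\label{eq:adm}
\Psi\le\tfrac1{100},\qquad \angle(\nu,e)\ge15\Psi,\qquad \E|n\cdot\xi|\ge\kappa_Iq\ \text{ for all }n\in I .
\end{equation}
Let $\hat I$ be the arc with centre $\nu$ and radius $5\Psi$. Let $\nu^+$ and $\nu^-$ be the counterclockwise and clockwise rotations of $\nu$ by $3\Psi$. For a scale $w$ with
\begin{equation}\label{eq:w}
1/L\le w\le q\min\{\Psi,L^{-1/4}\},
\end{equation}
we use the $w$-companion to divide the $I$-cuts into two classes.

\begin{enumerate}
\item The \emph{charge} of round $t$ is the length of the companion's moves in that round, omitting the slide if it is $\Psi$-flat, plus $\Psi^{-1}\sum_\pm(\sigma_{t-1}(\nu^\pm)-\sigma_t(\nu^\pm))$.
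\item The block is divided into consecutive \emph{stages}. A stage ends with the first round at which its total charge reaches $w$, or with the block. By Lemma~\ref{lem:comp} and \eqref{eq:w}, the number $M$ of stages satisfies
\begin{equation}\label{eq:M}
w\,\E M\le w+\E\ell(\Psi)+2/\Psi\lesssim q/w .
\end{equation}
\item Round $t$ is \emph{blocked} if one of the outer normals $x_t+u_t-y_{t+1}$, $y_{t+1}-x_{t+1}$ and $z_t+\eta_tm-z_t'$ is nonzero and has direction outside $\hat I$. By \eqref{eq:adm}, every round with a $\Psi$-flat slide is blocked.
\item An $I$-cut is \emph{cornered} if an earlier round of its stage is blocked and it is not the last round of its stage. Let $\cC_w$ be the set of cornered $I$-cuts, and $\cU_w$ the set of all other $I$-cuts.
\end{enumerate}

\begin{lemma}[Uncornered cuts are few]\label{lem:count}
$\E|\cU_w|\lesssim L/(w\Psi\kappa_I)$.
\end{lemma}

\begin{proof}
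Let $v=(e-\nu)/\|e-\nu\|$ and $\beta=\angle(\nu,e)$. Then $v\cdot e=\sin(\beta/2)\ge\Psi$. For $n\in\hat I$ we have $v\cdot n=-\sin(\beta/2-\omega)$ for some $|\omega|\le5\Psi$, so $v\cdot n\le-\Psi$. Define
\[
Y_t=v\cdot u_t+\Psi\,(n_t\cdot u_t)^+\ \text{ if $t$ is an $I$-cut},\qquad Y_t=v\cdot u_t\ \text{ otherwise}.
\]
Always $Y_t\le2/L\le2w$. Write $x_{t+1}-x_t=u_t-\rho_t$. If $t$ is not blocked, then $\rho_t$ is a nonnegative combination of vectors of $\hat I$, so $-v\cdot\rho_t\ge\Psi\|\rho_t\|$. If $t$ is a cut, then $x_{t+1}\in H_t$ gives $\|\rho_t\|\ge(n_t\cdot u_t)^+$. Hence $Y_t\le v\cdot(x_{t+1}-x_t)$ in every round that is not blocked.

Call a round \emph{early} if no earlier round of its stage is blocked. The early rounds of a stage form an initial run. Before the last round of this run, no round is blocked and the total charge is below $w$. So the companion moves at most $w$ during those rounds, and the learner's displacement is at most $3w$. Telescoping in each stage gives
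\[
\sum_{t\text{ early}}Y_t\le5wM .
\]

Whether $t$ is early, whether it is an $I$-cut, and the vector $n_t$ are all determined by $\cF_t$. In every round $\E[Y_t\mid\cF_t]\ge\eta_t\Psi\|m\|\ge0$. For a unit vector $n$, $\E|n\cdot\xi|=2\E(n\cdot\xi)^+-n\cdot m\le2(\E(n\cdot\xi)^++\|m\|)$. So in an $I$-cut,
\[
\E[Y_t\mid\cF_t]\ge\tfrac12\eta_t\Psi\kappa_Iq\ge\frac{\Psi\kappa_Iq}{4L}.
\]
By \eqref{eq:M}, the expected number of early $I$-cuts is $O(L/(w\Psi\kappa_I))$. Every other member of $\cU_w$ ends a stage, and $\E M\lesssim q/w^2\le L/w$.
\end{proof}

\begin{lemma}[Local area and perimeter decrease]\label{lem:corner}
Every $J\subseteq\cC_w$ satisfies $\sum_{t\in J}h_t\lesssim1+(\Psi w|J|)^{1/3}$.
\end{lemma}

\begin{proof}
Let $t\in\cC_w$, and let $\tau$ be the last blocked round before $t$ in its stage. Round $\tau$ supplies a point $y\in\{y_{\tau+1},x_{\tau+1},z_\tau'\}\subseteq S_{\tau-1}$ and a unit vector $n'\notin\hat I$ such that
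\begin{equation}\label{eq:wall}
n'\cdot(x-y)\le0\quad\text{for all }x\in S_{t-1}.
\end{equation}
The rounds $\tau,\dots,t$ have total charge below $w$, and only the first and last of them can contain a flat slide. So the companion travels at most $3w$ in these rounds. It follows that
\begin{equation}\label{eq:near}
\|y-x_t\|\le6w,\qquad h_t\le\|x_{t+1}-x_t\|\le5w,\qquad \sigma_t(\nu^\pm)\ge\nu^\pm\cdot y-\Psi w .
\end{equation}
The chord $S_{t-1}\cap\partial H_t$ contains $\pi_t$. Let $b_t$ be an endpoint of this chord at which $n'\cdot x$ is largest, and let $\omega_t=\|b_t-\pi_t\|$. The triangle $\mathcal T_t$ with vertices $x_t,\pi_t,b_t$ lies in $S_{t-1}$ and has area $h_t\omega_t/2$. Its interior misses $H_t$.

\emph{Step 1: the triangle is close to leaving $S_{t-1}$.} Let $v_0=-\nu$, and let $v_\pm$ be the rotation of $\nu^\pm$ by $\pm\pi/2$. Each of these three vectors has negative inner product with $n_t$. We claim that for an absolute constant $C_0$, one of them, say $v$, satisfies
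\begin{equation}\label{eq:exit}
p+C_0wv\notin S_{t-1}\quad\text{for all }p\in\mathcal T_t .
\end{equation}
Let $\beta=\angle(n_t,n')$. If $\beta\ge2\pi/3$, then $n'\cdot v_0\ge1/3$. By \eqref{eq:near} and the choice of $b_t$, we have $n'\cdot(y-p)\le11w$ on $\mathcal T_t$. So \eqref{eq:exit} follows from \eqref{eq:wall} with $v=v_0$.

Now let $\beta<2\pi/3$. By symmetry, suppose that $n'$ is counterclockwise from $n_t$. Then $\nu^+$ lies between them, at an angle $\beta_0\in[2\Psi,4\Psi]$ from $n_t$. Since $\beta-\beta_0\ge2\Psi$, we have $\beta-\beta_0\ge\beta/3$. Write $\nu^+=\alpha_1n_t+\alpha_2n'$. Here $\alpha_2\ge0$ and $\alpha_1=\sin(\beta-\beta_0)/\sin\beta\gtrsim1$. By $S_t\subseteq H_t$ and \eqref{eq:wall},
\[
\sigma_t(\nu^+)\le\alpha_1n_t\cdot\pi_t+\alpha_2n'\cdot y=\nu^+\cdot y-\alpha_1n_t\cdot(y-\pi_t).
\]
With \eqref{eq:near}, this gives $n_t\cdot(y-x_t)\le n_t\cdot(y-\pi_t)\lesssim\Psi w$. Since $\|n'-n_t\|\le\beta$ and $\Psi\le\beta$, we get $n'\cdot(y-p)\lesssim\beta w$ for $p=x_t$ and $p=\pi_t$. The same then holds for $p=b_t$, and hence on all of $\mathcal T_t$. As $n'\cdot v_+=\sin(\beta-\beta_0)\gtrsim\beta$, \eqref{eq:exit} follows from \eqref{eq:wall} with $v=v_+$.

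\emph{Step 2: area.} For a convex set $S\subseteq\cX$, let $A_v(S)$ be the area of $\{p\in S:p+C_0wv\notin S\}$. It equals the integral of $\min\{\text{chord length},C_0w\}$ over the lines parallel to $v$. So it is monotone in $S$ and at most $C_0w$.

For the vector $v$ in \eqref{eq:exit}, translation by $C_0wv$ maps $H_t$ into itself. Therefore $A_v(S_{t-1}\cap H_t)$ is the area of $\{p\in S_{t-1}\cap H_t:p+C_0wv\notin S_{t-1}\}$. By \eqref{eq:exit},
\[
A_v(S_{t-1})-A_v(S_t)\ge A_v(S_{t-1})-A_v(S_{t-1}\cap H_t)\ge h_t\omega_t/2 .
\]
Summing over $t$ and the three choices of $v$ gives $\sum_{t\in\cC_w}h_t\omega_t\lesssim w$.

\emph{Step 3: perimeter.} Let $\delta_t=\int_{\hat I}(\sigma_{t-1}-\sigma_t)(n)\,dn$, so that $\sum_t\delta_t\le10\Psi$. Use coordinates in which $\pi_t=0$, $x_t=(0,h_t)$, and $b_t=(\omega_t,0)$ is the right end of the chord. Any $(r,s)\in S_t$ has $s\le0$. The segment from it to $x_t$ meets the chord, which gives $r\le\omega_t(1-s/h_t)$.

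Let $n=(\sin\vartheta,\cos\vartheta)$ with $0\le\vartheta\le\min\{\Psi,h_t/(4\omega_t)\}$. Then $n\in\hat I$. The two inequalities on $(r,s)$ give $\sigma_t(n)\le\omega_t\sin\vartheta\le h_t/4$, whereas $\sigma_{t-1}(n)\ge h_t\cos\vartheta\ge3h_t/4$. Thus $\delta_t\ge\frac12h_t\min\{\Psi,h_t/(4\omega_t)\}$, and so
\[
h_t\lesssim\delta_t/\Psi+\delta_t^{1/3}(h_t\omega_t)^{1/3}.
\]
Sum over $J$, and apply H\"older's inequality and Step 2.
\end{proof}

\begin{rem}
The global perimeter and area used by \citet{BMVa} give the bound $|J|^{1/3}$. Lemma~\ref{lem:corner} shrinks these two budgets to $\Psi$ and $w$. Both factors cancel against Lemma~\ref{lem:count}, so every scale gives the same bound.
\end{rem}

\begin{lemma}[One arc]\label{lem:arc}
Under \eqref{eq:adm}, $\ \E V(I)\lesssim(L/\kappa_I)^{1/3}\log(2+\Psi^3\kappa_I^2L)$.
\end{lemma}

\begin{proof}
Let $K=(L/\kappa_I)^{1/3}\ge L^{1/3}$, $w_j=2^{-j}q\Psi/K$ and $w_*=1/(L\Psi\kappa_I)\ge100/L$. If $w_0<1/L$, then $\Psi qL<K$, and \eqref{eq:crude} proves the lemma.

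Otherwise, let $k\ge0$ be the least integer with $w_k\le w_*$. All of $w_0,\dots,w_k$ satisfy \eqref{eq:w}. Since $w_0/w_*\le(\Psi^3\kappa_I^2L)^{2/3}$, we have $k+2\lesssim\log(2+\Psi^3\kappa_I^2L)$. Every $I$-cut belongs to one of the $k+2$ sets
\[
\cU_{w_0},\qquad \cC_{w_{j-1}}\cap\cU_{w_j}\quad(1\le j\le k),\qquad \cC_{w_k}.
\]
We show that each set contributes $O(K)$ to $\E V(I)$.
\begin{itemize}
\item By \eqref{eq:few} and Lemma~\ref{lem:count}, the first set contributes $\lesssim L^{1/4}+(\Psi qL/(w_0\kappa_I))^{1/4}=L^{1/4}+K$.
\item By Lemmas~\ref{lem:count} and~\ref{lem:corner} and Jensen's inequality, the $j$th middle set contributes $\lesssim1+(\Psi w_{j-1}\E|\cU_{w_j}|)^{1/3}\lesssim K$.
\item The last set has at most $L^2$ elements. By Lemma~\ref{lem:corner} it contributes $\lesssim1+(\Psi w_*L^2)^{1/3}=1+K$.\qedhere
\end{itemize}
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

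\begin{proof}
Part (a) was proved in Section~\ref{sec:lower}. For (b), let $n_0$ minimize the seminorm $N(n)=\E|n\cdot\xi|$ over unit vectors, and let $n_0^\perp$ be a unit vector perpendicular to it. Then $q\le N(n_0)+N(n_0^\perp)\le2N(n_0^\perp)$. If a unit vector $n$ makes an angle $\vartheta\le\pi/2$ with the line through $n_0$, then $N(n_0^\perp)\sin\vartheta\le N(n)+N(n_0)\le2N(n)$. Hence
\begin{equation}\label{eq:N}
N(n)\ge\tfrac14q\sin\vartheta .
\end{equation}

Fix a block and a number $\Psi_0\in(0,1]$. By \eqref{eq:crude}, the cuts whose normals are within angle $\Psi_0$ of $\{e,n_0,-n_0\}$ contribute $O(1+\sqrt{\Psi_0L})$ to $\E\sum h_t$.

For $i\ge0$, consider the unit vectors whose angular distance from $\{e,n_0,-n_0\}$ lies in $[2^i\Psi_0,2^{i+1}\Psi_0]$. This set is empty unless $2^i\Psi_0\le\pi/2$. It is covered by $O(1)$ arcs of radius $\Psi=2^i\Psi_0/200$ with centres in the set. Each of these arcs satisfies \eqref{eq:adm} with $\kappa_I=\Psi$, by \eqref{eq:N}. Taking $\Psi_0=L^{-1/5}$ and applying Lemma~\ref{lem:arc}, we obtain
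\[
\E\sum_{t\in\text{block}}h_t\lesssim L^{2/5}+L^{2/5}\sum_{i\ge0}2^{-i/3}(1+i)\lesssim L^{2/5}.
\]
If $\kappa(P)>0$, the arcs also satisfy \eqref{eq:adm} with $\kappa_I=\kappa(P)$. Taking $\Psi_0=1/L$ leaves $O(\log2L)$ arcs, so
\[
\E\sum_{t\in\text{block}}h_t\lesssim(L/\kappa(P))^{1/3}\log^2(2L).
\]
Summing each bound over $L^2=1,2,4,\ldots\le T$ and using \eqref{eq:ccv} proves (b).
\end{proof}

\section{Conclusions}

For i.i.d.\ linear costs in the plane, the $O(T^{1/3})$ CCV bound for OGD+Projection can be improved to $O(T^{1/5})$ and no further. The hardest distributions are nearly supported on a line, and a constant amount of non-degeneracy lowers the worst-case exponent to $1/6$. Control of the costs is therefore not what makes the violation polynomial, although the $\Omega(T^{1/4})$ bound of \citet{BMVb} cannot be reproduced with i.i.d.\ linear costs.

Our lower bounds concern Algorithm~\ref{alg}, and do not apply to all COCO algorithms. Our upper bound uses linearity, because it needs the directions $e$ and $n_0$ to be the same at every point of $\cX$. We do not know whether it extends to general convex i.i.d.\ costs, whether the factor $\log^2T$ is needed, or what the exponent is for $d\ge3$.

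\appendix
\section{Proof of Proposition~\ref{prop:fixed}}\label{app}

We use layers of tangent cuts, as \citet{BMVb} do. Here the layers are only a few steps wide, and the learner crosses them by oscillating about a kink of $f$.

\begin{proof}
Keep the notation $a_t$, $a$ and the constraints \eqref{eq:g} of Section~\ref{sec:lower}, now with $W=a$. Let $\theta=T^{-1/6}$, $h=\theta^2a/16$ and
\[
f(r,s)=\tfrac12\bigl(\max\{r,-\theta r\}+\theta s\bigr).
\]
The gradient step is $a_t(\theta,-\theta)$ if $r_t\le0$ (a \emph{short} round), and $a_t(-1,-\theta)$ if $r_t>0$ (a \emph{long} round). The convention at $r_t=0$ is harmless: the trajectory is finite, so afterwards the kink can be moved slightly to the right without changing it.

Let $\phi(r)=(r-2a)^2/(16a)$ on $[-2a,2a]$, extended along its tangents. For $t\le T/2$, set $\phi_t=\phi$. For $t>T/2$, let $k$ be the number of earlier long rounds in the second half. In a short round, $\phi_t$ is the maximum of $\phi_{t-1}$ and the tangent to $\phi+(k+1)h$ at $r_t$. In a long round, $\phi_t=\phi+(k+1)h$.

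The floors increase with $t$, and all their slopes lie in $[-\frac12,0]$. While they stay below $\frac12$ on $[-2a,2a]$, \eqref{eq:proj} applies. Along either kind of step the floor drops by at most $\theta a_t/2$, and $(T/2-2)\theta a>1/2$. So, as in Lemma~\ref{lem:floor}, $s_t=\phi_{t-1}(r_t)$ for $t>T/2$.

Consider a short round of the second half. By \eqref{eq:proj}, the abscissa of $y_{t+1}$ is at least $r_t+\theta a$. The new tangent exceeds $\phi+kh$ only where $|r-r_t|<\theta a$. Hence $x_{t+1}=y_{t+1}$, and nonexpansiveness gives $r_{t+1}\le r_t+2\theta a$. For the same reason, no tangent added since the last long round exceeds $\phi+kh$ at the learner's position. So $s_t=\phi(r_t)+kh$, and $g_t(x_t)\ge h/2$.

In a long round, the values of $\alpha$ in \eqref{eq:proj} are at most $a_t/2+\theta a_t$ for the first projection and $h$ for the second. Thus
\[
r_{t+1}\le r_t-a_t+\tfrac12(a_t/2+\theta a_t+h)\le r_t-a/2 .
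\]
Since $|r_t|\le2a$, we always have $k\le8+4\theta T$. The floors on $[-2a,2a]$ are therefore at most $a+(9+4\theta T)h=\frac18+o(1)$. By induction they stay below $\frac12$, and $S_T\ne\varnothing$. At least $T/4$ rounds of the second half are short, so $\CCV\ge Th/8=T^{1/6}/256$.
\end{proof}

\end{document}
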